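\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\OO}{\mathcal O}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}

\title{Saturated control of uncertain multi-inventory systems: an exact demand-independent condition and a sharp $3/2$ bound for matched gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a continuous time multi-inventory system with unknown bounded demand, controls bounded in a box, and saturated linear state feedback. For ellipsoidal demand, Bauso, Giarr\'e and Pesenti gave Linear Matrix Inequalities (LMIs) that suffice for reaching a target ellipsoid from a bounded set of initial states. We give conditions that cover all initial states and have converses. For an arbitrary gain, we characterize exactly the compact convex targets that are reached under every compact demand set interior to the capacity region. For a single demand ellipsoid interior to that region, and gains matched to it, we prove that the worst asymptotic inventory is at most $3/2$ times the largest equilibrium inventory, both measured in the norm of the ellipsoid. As a bound valid in all dimensions, $3/2$ is optimal, and no finite factor survives an arbitrarily small mismatch. Invariant ellipsoids can overestimate the inventory by an arbitrarily large factor, already with two buffers.
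\end{abstract}

\section{Introduction}
We study buffers whose levels $x$ obey $\dot x=Bu-w$. The flows $u$ lie in a box $\U$ and the unknown demand $w$ lies in a set $\W$, typically the ellipsoid $w^TR_ww\le1$. The question is when the saturated feedback $u=\sat\{-Kx\}$ brings the state to a prescribed target. The answer tells how much storage a given gain requires.

Bauso, Giarr\'e and Pesenti~\cite{BGP} call this the \emph{polytopic case}. They describe it as an open problem and give sufficient conditions for it~\cite[Theorems 5 and 6]{BGP}. Their LMIs depend on a bound on the initial state, and they make the target an invariant ellipsoid. We show that this last requirement alone can cost an unbounded factor.

Our main results are the following. A compact demand set is called \emph{admissible} if it lies in the interior of the capacity region $B\U$. To a gain $K$ we associate $2m$ affine projections, two for each of the $m$ controls. A compact convex target is reached from every initial state, under every admissible set, if and only if a sign condition holds and the target contains the orbit of the origin under these projections (Theorem~\ref{th:exact}). For an ellipsoidal target $x^TPx\le1$, this is a countable family of inequalities linear in $P$. The sign condition holds and the orbit is bounded for all gains $K=DB^TM$ with $D,M$ positive definite and $D$ diagonal. Whenever a gain has these two properties, the LMIs of~\cite{BGP} need only be imposed on the target itself, and their conclusion becomes global (Theorem~\ref{th:global}).

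We then fix one admissible ellipsoid and take the \emph{matched} gains $K=DB^TR_w$. Let $r$ be the largest equilibrium inventory under constant demand and $\varepsilon$ the worst asymptotic inventory under time varying demand, both in the norm defined by $R_w$. We prove
\[
r\le\varepsilon\le\tfrac32\,r
\]
(Theorem~\ref{th:main}). This gives a global sufficient condition for every target ellipsoid. For targets homothetic to $\W$, the condition is necessary up to a factor $3/2$ in the gain. No smaller constant works in all dimensions, and no constant at all works if $M$ is only required to be close to $R_w$ (Theorem~\ref{th:sharp}).

The role of admissibility goes back to~\cite{BRU}. That some saturated gain stabilizes a given admissible set is also known: see~\cite{BMU,BBGP} for decentralized controls, in particular $\sat\{-kB^Tx\}$, and~\cite{BFG} for compartmental extensions. The quadratic Lyapunov argument for this control gives an ultimate bound of order $1/(k\delta)$, where the \emph{margin} $\delta$ is the distance from $\W$ to the boundary of $B\U$. Our bounds stay finite as $\delta\to0$. The LMIs for saturated systems in~\cite{HLC} also rest on invariant ellipsoids, so the obstruction in Proposition~\ref{pr:ell} applies to them. Stability with zero margin was proved for discrete load balancing on graphs in~\cite{AKK}. To our knowledge, the characterization for arbitrary saturated gains and the sharp factor $3/2$ are new.

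Three ideas are borrowed. Replacing a flow made of rank one terms by iterated projections is the device used in~\cite{BG} for biochemical networks. Boundedness of iterated orthogonal projections is due to~\cite{ADW,M}. The Lyapunov function of Section~\ref{sec:ed} is the classical Lur'e--Postnikov integral of the saturation, used as in the theory of perturbed gradient flows~\cite{S}.

Section~\ref{sec:pf} states the problem. Section~\ref{sec:nsc} gives the exact condition. Section~\ref{sec:ed} treats a single ellipsoid and the approximation error. Section~\ref{sec:c} lists what remains open.

\section{Problem Formulation}\label{sec:pf}
Let $B\in\R^{n\times m}$ have rank $n$ and nonzero columns $b_1,\dots,b_m$. Let
\[
\U=\{u\in\R^m:u^-\le u\le u^+\},\qquad u^-<0<u^+ .
\]
For a gain $K\in\R^{m\times n}$ with rows $K_i$, the closed loop is
\begin{equation}\label{eq:sys}
\dot x=B\sat\{-Kx\}-w,\qquad w(t)\in\W .
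\end{equation}
Here $\sat$ acts componentwise, its component $\sat_i$ clips to $[u_i^-,u_i^+]$, and $w(\cdot)$ is measurable. The set $\W$ is \emph{admissible} if it is compact and $\W\subset\inte B\U$. The demand and target ellipsoids are
\begin{equation}\label{eq:ell}
\W=\{w:w^TR_ww\le1\},\qquad \Pi=\{x:V(x)\le1\},\quad V(x)=x^TPx,
\end{equation}
with $R_w,P\succ0$. Positive definite matrices are symmetric, and $|\cdot|$ is the Euclidean norm.

We say that $K$ \emph{drives the state to $\Pi$ under $\W$} if the distance from $x(t)$ to $\Pi$ tends to zero for every initial state and every demand with values in $\W$. We add \emph{in finite time} if every such trajectory lies in $\Pi$ for all large $t$.

\begin{problem}\label{pb}
Determine the gains $K$ and targets $\Pi$ for which $K$ drives the state to $\Pi$, either under every admissible set or under one given admissible ellipsoid.
\end{problem}

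For comparison we recall~\cite[Theorem 6]{BGP}, where $K=kH$ with $BH=I$. Choose a sublevel set of $V$ that contains $\Pi$ and $x(0)$. Let $\underline\theta_i$ be a lower bound on this set for the ratio $\sat_i\{-K_ix\}/(-K_ix)$. The condition is that, for $Q=P^{-1}$ and some $\alpha>0$,
\begin{equation}\label{eq:old}
QA_\gamma^T+A_\gamma Q+\alpha Q+\alpha^{-1}R_w^{-1}\prec0,\qquad
A_\gamma=-B\diag(\gamma)K,
\end{equation}
for all $\gamma\in\prod_i\{\underline\theta_i,1\}$. Since $-2x^TPw\le\alpha^{-1}x^TPR_w^{-1}Px+\alpha$, it gives $\dot V<0$ on $\partial\Pi$. As the sublevel set grows, the matrix $A_{\underline\theta}$ tends to zero. Hence, for fixed $K$ and $P$, condition~\eqref{eq:old} fails for large initial states.

\begin{example}\label{ex:run}
Our running example has two buffers and four controls:
\[
B=\begin{bmatrix}1&0&2&-1\\0&1&1&2\end{bmatrix},\qquad u^+=-u^-=(3,3,1,1)^T,\qquad K=B^T .
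\]
Since $BB^T=6I$, we have $K=6H$ with $BH=I$. The set $B\U$ is an octagon whose sides lie at distances $6$ and $14/\sqrt5>6$ from the origin. The disc $\W_\delta=\{|w|\le6-\delta\}$, $0<\delta<6$, is therefore admissible with margin $\delta$. The closed loop is symmetric under quarter turns of the plane.
\end{example}

\section{Necessary and sufficient conditions for stability}\label{sec:nsc}
Put $a_i=K_ib_i$. If $a_i>0$, define
\[
T_i^v(x)=x-\frac{K_ix+v}{a_i}\,b_i,\qquad v\in[u_i^-,u_i^+].
\]
This is the projection along $b_i$ onto the hyperplane $-K_ix=v$. If all $a_i>0$, the \emph{orbit} $\OO(K)$ consists of the origin and its images under all finite compositions of the $2m$ maps $T_i^{u_i^-},T_i^{u_i^+}$. Let $\Omega$ be its closed convex hull. We call $K$ \emph{regular} if all $a_i>0$ and $\OO(K)$ is bounded.

\begin{theorem}\label{th:exact}
For any gain $K$ and any nonempty compact convex set $\Pi$, the following are equivalent.
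\begin{enumerate}
\item[(a)] $K$ drives the state to $\Pi$ under every admissible set.
\item[(b)] $K_ib_i>0$ for all $i$, and $\OO(K)\subseteq\Pi$.
\end{enumerate}
If they hold, $K$ drives the state to $\Omega\subseteq\Pi$ in finite time under every admissible set.
\end{theorem}

\begin{proof}
(\emph{Sufficiency}). Assume (b). As $T_i^v(x)$ is affine in $x$ and in $v$, every $T_i^v$ maps the compact convex set $\Omega$ into itself. The points $T_i^v(0)=-vb_i/a_i$ belong to $\Omega$, so $0\in\inte\Omega$. Let $\psi(x)=\min\{s\ge0:x\in s\Omega\}$, a sublinear and Lipschitz function. If $s=\psi(x)\ge1$, then $T_i^v(x)=sT_i^{v/s}(x/s)$, and hence
\begin{equation}\label{eq:psi}
\psi(T_i^v(x))\le\psi(x).
\end{equation}

Given an admissible $\W$, choose $\eta>0$ with $\W-\eta\Omega\subseteq B\U$. Consider a time at which \eqref{eq:sys} holds, $\psi(x(t))$ is differentiable, and $s=\psi(x)\ge1$. Write $w=Bv+\eta x/s$ with $v\in\U$. The function $\sat_i$ is nondecreasing, is $1$-Lipschitz and fixes $v_i$. Thus $\sat_i\{-K_ix\}-v_i=\theta_i(-K_ix-v_i)$ with $\theta_i\in[0,1]$, and
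\begin{equation}\label{eq:cone}
\dot x=\sum_i\theta_ia_i\bigl(T_i^{v_i}(x)-x\bigr)-\eta x/s .
\end{equation}
For small $h>0$, the vector $x+h\dot x$ is a nonnegative combination of $x$ and the points $T_i^{v_i}(x)$, with coefficients summing to $1-h\eta/s$. By~\eqref{eq:psi}, $\psi(x+h\dot x)\le s-h\eta$. So $\frac{d}{dt}\psi(x)\le-\eta$ at almost every time at which $\psi(x)\ge1$. The state enters $\Omega$ in finite time and stays there.

(\emph{Necessity}). Assume (a). We first find a subset of $\Pi$ that is invariant under all demands in $B\U$. For $j\ge2$ the set $\W_j=(1-1/j)B\U$ is admissible. There is a state $x_j$ from which all trajectories under $\W_j$ stay within distance $1/j$ of $\Pi$. Otherwise every state could be steered to distance greater than $1/j$, and alternating such manoeuvres with unit intervals of zero demand would contradict (a).

Pass to a subsequence with $x_j\to x_*$. Given a demand $w(\cdot)$ in $B\U$, the trajectories from $x_j$ with demand $(1-1/j)w(\cdot)$ converge pointwise to the trajectory from $x_*$ with demand $w(\cdot)$. The latter therefore stays in $\Pi$. Let $S\subseteq\Pi$ be the closure of the set reachable from $x_*$ under $B\U$. It is compact and, by continuous dependence on the initial state, invariant under all demands in $B\U$.

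Next we isolate one control. Fix $i$, a number $v\in(u_i^-,u_i^+)$ and $x(0)\in S$. The solution of
\[
\dot x=b_i\bigl(\sat_i\{-K_ix\}-v\bigr)
\]
solves~\eqref{eq:sys} with the demand $b_iv+\sum_{l\ne i}b_l\sat_l\{-K_lx\}\in B\U$, so it stays in $S$. The scalar $\zeta=-K_ix$ obeys $\dot\zeta=-a_i(\sat_i\{\zeta\}-v)$. Suppose $a_i\le0$ and take $v\ne\sat_i\{\zeta(0)\}$. Then $\sat_i\{\zeta\}-v$ keeps its sign and its modulus does not decrease. This makes $x$ unbounded, a contradiction. Hence $a_i>0$. It follows that $\zeta(t)\to v$ and $x(t)\to T_i^v(x(0))$. As $S$ is closed, $T_i^v(S)\subseteq S$ for all $v\in[u_i^-,u_i^+]$.

The convex hull $C\subseteq\Pi$ of $S$ is invariant under the same maps. For $v\in\U$, their average
\[
x\longmapsto\frac{\sum_ia_iT_i^{v_i}(x)}{\sum_ia_i}=x-\frac{BKx+Bv}{\sum_ia_i}
\]
has a fixed point in $C$ by Brouwer's theorem. So the range of $BK$ contains $-B\U$, and $BK$ is invertible. Taking $v=0$ now gives $0\in C$. Therefore $\OO(K)\subseteq C\subseteq\Pi$.
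\end{proof}

To obtain regular gains we use the following known result~\cite{ADW,M}; see~\cite[Corollary 4.3]{BT} for this uniform statement. Given finitely many affine hyperplanes in a Euclidean space, the images of the origin under all finite compositions of the orthogonal projections onto them form a bounded set.

\begin{corollary}\label{co:reg}
Let $H=DB^TM$, with $D,M\succ0$ and $D$ diagonal, and let $k>0$. Then $kH$ is regular. It drives the state to the ellipsoid $\Pi$ in~\eqref{eq:ell} under every admissible set if and only if
\[
k^2\ge\sup_{z\in\OO(H)}z^TPz,
\]
and the right hand side is finite.
\end{corollary}

\begin{proof}
We have $H_ib_i=D_{ii}b_i^TMb_i>0$. For the gain $H$, the map $T_i^v$ is the orthogonal projection onto $b_i^TMx=-v/D_{ii}$ in the inner product defined by $M$. So $\OO(H)$ is bounded. Since $\OO(kH)=\OO(H)/k$, Theorem~\ref{th:exact} applies.
\end{proof}

The choice $M=(BDB^T)^{-1}$ gives $BH=I$. Thus, for every target ellipsoid, a single control of the form used in~\cite{BGP} works for all initial states and all admissible demand sets.

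Regularity is also useful for one demand set, because it turns a local certificate into a global one.

\begin{theorem}\label{th:global}
Let $K$ be regular and let $\W,\Pi$ be as in~\eqref{eq:ell}. If $\dot V<0$ for all $x\in\partial\Pi$ and $w\in\W$, then $K$ drives the state to $\Pi$ under $\W$ in finite time. In particular, this holds if~\eqref{eq:old} is satisfied with the bounds $\underline\theta_i$ computed on $\Pi$ alone.
\end{theorem}

\begin{proof}
Let $\phi$ be the norm with unit ball $\Omega-\Omega$. The linear part $T_i^0$ of $T_i^v$ maps this ball into itself. By compactness there is $\eta>0$ such that $\dot V<0$ on $\partial\Pi$ for all demands in $\W'=\W+\eta(\Omega-\Omega)$. So $\Pi$ is invariant under $\W'$.

Let $x$ be any trajectory with demand $w$ in $\W$. Start a second trajectory $x'$ at the origin, put $e=x-x'$, and give $x'$ the demand $w'=w-\eta e/\phi(e)\in\W'$ as long as $e\ne0$. For suitable $\theta_i(t)\in[0,1]$,
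\[
\dot e=\sum_i\theta_ia_i\bigl(T_i^0(e)-e\bigr)-\eta e/\phi(e).
\]
The argument following~\eqref{eq:cone} gives $\frac{d}{dt}\phi(e)\le-\eta$, so $e$ vanishes in finite time. From then on take $w'=w$, so that $x=x'$. Since $x'$ never leaves $\Pi$, the claim follows.
\end{proof}

\begin{example}\label{ex:orbit}
In Example~\ref{ex:run}, the eight maps are the orthogonal projections onto the lines $x_2=3$ and $x_1-2x_2=1$ and onto their images under quarter turns. Consider the polygon whose vertices are $(7,3)$, $(7,-3)$, $(33/5,19/5)$ and their images under quarter turns. All vertices satisfy $|x|^2=58$, $|x_1|\le7$ and $|2x_1+x_2|\le17$. The projections of the polygon onto the two lines are the segments joining $(7,3)$ to $(-7,3)$ and to $(-33/5,-19/5)$. So the polygon is invariant and contains $\OO(K)$. Alternating projections onto the two lines converge to $(7,3)$. Hence $\sup_{z\in\OO(K)}|z|=\sqrt{58}$, and the disc of this radius is reached under every $\W_\delta$.
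\end{example}

\section{Ellipsoidal demands}\label{sec:ed}
Now fix an admissible ellipsoid $\W$ and write $\|x\|=(x^TR_wx)^{1/2}$. Define
\[
r(K)=\sup\{\|x\|:B\sat\{-Kx\}\in\W\},\qquad
\varepsilon(K)=\sup_{x(0),\,w(\cdot)}\ \limsup_{t\to\infty}\|x(t)\| .
\]
The first quantity is static: it is the size of the largest equilibrium under a constant demand. The second is the least $\varepsilon$ for which $K$ drives the state to $\{\|x\|\le\varepsilon\}$. Clearly $r(K)\le\varepsilon(K)$, and $r(kH)=r(H)/k$ for $k>0$.

We begin with standard convexity facts, stated for a general control set because we need that case later.

\begin{lemma}\label{le:F}
Let $\U$ be any compact convex set containing $0$, and let $u(y)$ be the Euclidean projection of $B^Ty$ onto $\U$. Put
\[
g(y)=Bu(y),\qquad F(y)=\max_{u\in\U}\bigl\{y^TBu-\tfrac12|u|^2\bigr\},\qquad c=\max_{u\in\U}\tfrac12|u|^2 .
\]
Then $F$ is convex and continuously differentiable, $\nabla F=g$, and
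\begin{equation}\label{eq:F}
F(y)=y^Tg(y)-\tfrac12|u(y)|^2,\qquad |u(y)|^2\le y^Tg(y).
\end{equation}
If $B\U$ contains the ball of center $w$ and radius $\delta>0$, then
\begin{equation}\label{eq:coer}
F(y)\ge w^Ty+\delta|y|-c\quad\text{for all }y.
\end{equation}
In this case $g(y)=w$ has a solution, and every solution satisfies $|y|\le c/\delta$.
\end{lemma}

\begin{proof}
The maximum defining $F$ is attained only at $u(y)$, which depends continuously on $y$. This gives $\nabla F=g$ and the identity in~\eqref{eq:F}. The inequality in~\eqref{eq:F} is the projection inequality $(B^Ty-u(y))^T(0-u(y))\le0$. For~\eqref{eq:coer}, choose $u\in\U$ with $Bu=w+\delta y/|y|$ when $y\neq0$. By~\eqref{eq:coer}, $F(y)-w^Ty$ attains its minimum, and $g(y)=w$ there. Finally, $g(y)=w$ implies $F(y)\le w^Ty$, so $\delta|y|\le c$.
\end{proof}

\begin{theorem}\label{th:main}
Let the ellipsoid $\W$ be admissible and let $K=kH$, where $k>0$, $H=DB^TR_w$ and $D\succ0$ is diagonal. Then every trajectory satisfies $\|x(t)\|\le\frac32r(K)$ for all large $t$, so that
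\begin{equation}\label{eq:main}
r(K)\le\varepsilon(K)\le\tfrac32\,r(K).
\end{equation}
Consequently $K$ drives the state to the ellipsoid $\Pi$ in finite time if
\begin{equation}\label{eq:cond}
k^2\ge\tfrac94\,r(H)^2\,\lambda_{\max}(R_w^{-1}P).
\end{equation}
If $P$ is a multiple of $R_w$, the same inequality without the factor $9/4$ is necessary for driving the state to $\Pi$. Moreover, whatever the margin,
\begin{equation}\label{eq:basis}
r(H)\le\max_J\ \max_{u\text{ vertex of }\U}\|H_J^{-1}u_J\|,
\end{equation}
where $J$ ranges over the sets of $n$ row indices for which the submatrix $H_J$ is invertible.
\end{theorem}

\begin{proof}
Absorb $k$ into $D$. Put $y=-R_w^{1/2}x$, and replace $w$, $B$, $\U$ by $R_w^{1/2}w$, $R_w^{1/2}BD^{1/2}$, $D^{-1/2}\U$. Saturation is the Euclidean projection onto a box, so the closed loop becomes
\begin{equation}\label{eq:grad}
\dot y=w-g(y),\qquad |w|\le1,
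\end{equation}
with $g$ as in Lemma~\ref{le:F} and $|y|=\|x\|$. By that lemma the equilibrium set $E=\{y:|g(y)|\le1\}$ is compact. It contains a neighborhood of $0$, so $r=r(K)=\max_E|y|$ is finite and positive.

We first show that $F(y(t))\le r$ for all large $t$. On $E$ we have $F<r$: by~\eqref{eq:F}, $F(y)\le r-\frac12|u(y)|^2$, and $F(y)=0$ if $u(y)=0$. So $|g|>1$ on the closed set $\{F\ge r\}$. Let $\delta$ be the margin of the unit ball. By~\eqref{eq:F} and~\eqref{eq:coer} with $w=y/|y|$,
\[
|y|\,|g(y)|\ge F(y)\ge(1+\delta)|y|-c,
\]
so $|g(y)|\ge1+\delta/2$ for large $|y|$. By compactness there is $\eta>0$ with $|g|\ge1+\eta$ on all of $\{F\ge r\}$. On this set
\[
\dot F=g^T(w-g)\le-|g|\,(|g|-1)\le-\eta .
\]
Hence every trajectory enters $\{F\le r\}$ in finite time and stays there.

We next bound this sublevel set. Given $y\ne0$, Lemma~\ref{le:F} provides $y_*$ with $g(y_*)=y/|y|$. Then $y_*\in E$, and~\eqref{eq:F} gives $|u(y_*)|^2\le|y_*|\le r$. Using $u(y_*)$ in the maximum that defines $F(y)$, we obtain
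\[
F(y)\ge|y|-\tfrac12r .
\]
So $F(y)\le r$ implies $|y|\le\frac32r$, which proves~\eqref{eq:main}.

Return to the original variables. Condition~\eqref{eq:cond} is sufficient because $x^TPx\le\lambda_{\max}(R_w^{-1}P)\|x\|^2$. If $P$ is a multiple of $R_w$, this is an equality, and necessity follows because $\Pi$ must contain every equilibrium.

Finally, let $x$ be an equilibrium for the gain $H$ and put $u=\sat\{-Hx\}$. The set $\{x':\sat\{-Hx'\}=u\}$ is a polyhedron, defined by one equality or inequality between $-H_ix'$ and $u_i$ for each $i$. It consists of equilibria, so it is bounded. Its vertices have the form $-H_J^{-1}u_J$, and $x$ is a convex combination of them. Convexity of the norm gives~\eqref{eq:basis}.
\end{proof}

\begin{remark}
The proof of~\eqref{eq:main} works for any compact convex $\U\ni0$ and any $D\succ0$, if $\sat$ denotes the projection onto $\U$ in the norm defined by $D^{-1}$. For $\U=\{u^TR_uu\le1\}$ and $D=R_u^{-1}$, this is the radial saturation used in the ellipsoidal case of~\cite{BGP}.
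\end{remark}

\subsection{Approximation error}
Theorem~\ref{th:main} overestimates $\varepsilon(K)$ by a factor of at most $3/2$. Invariant ellipsoids have no such guarantee, even for a gain that is both matched and of the form used in~\cite{BGP}.

\begin{proposition}\label{pr:ell}
In Example~\ref{ex:run}, let $0<\delta\le1/4$. The state is driven to the disc of radius $\sqrt{58}$. However, every ellipse $\{x^TPx\le1\}$ that is invariant under $\W_\delta$ has major semi-axis $s\ge1/(3\sqrt\delta)$.
\end{proposition}

\begin{proof}
The first claim is Example~\ref{ex:orbit}. In the disc $|x|\le1/\sqrt5$ no control is clipped and $\dot x=-6x-w$. As $6/\sqrt5<6-\delta$, each point of this disc is the limit of a trajectory from the origin with constant demand. So an invariant ellipse contains this disc.

Let $Q=P^{-1}$. A quarter turn changes the sign of $Q_{12}$, so we may assume $Q_{12}\le0$. Put $p=(1,2\delta)^T$. The boundary point with outer normal $p$ is $x=Qp/\sqrt{p^TQp}$. Since $\sqrt{p^TQp}\ge1/\sqrt5$ and $Q_{22}\le s^2$, we have $x_2\le2\sqrt5\,\delta s^2$. Invariance requires $p^T\dot x\le0$ for the demand $w=-(6-\delta,0)^T$. As $B^Tp=(1,2\delta,2+2\delta,-1+4\delta)^T$, this gives
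\[
6-\delta\le p^TB\sat\{B^Tx\}\le3+4\sqrt5\,\delta^2s^2+(2+2\delta)+(1-4\delta).
\]
Hence $s^2\ge1/(4\sqrt5\,\delta)>1/(9\delta)$.
\end{proof}

We now show that the constant in Theorem~\ref{th:main} cannot be lowered and that the matching cannot be dropped. The examples are built in the plane, with a control set that is not a box. The next lemma converts them into systems of the form~\eqref{eq:sys}. It adds buffers whose levels act as Lagrange multipliers.

\begin{lemma}\label{le:lift}
Let $\hat B\in\R^{2\times d}$, and let $\hat\U=-\hat\U\subset\R^d$ be compact and convex with nonempty interior. Suppose that
\[
Z:=\hat B\hat\U=\{v:v^T\Lambda v\le1\},\qquad \Lambda=\diag(\tau^{-2},1),\quad\tau\ge1 .
\]
Let $g$ be the map of Lemma~\ref{le:F} for $(\hat B,\hat\U)$. Assume that
\begin{enumerate}
\item[(i)] $|y|<r_0$ whenever $g(y)\in\inte Z$;
\item[(ii)] $\gamma$ is a closed curve made of finitely many $C^1$ arcs, and on each closed arc $g(\gamma)^T\Lambda\gamma'<0$ wherever $g(\gamma)\in\partial Z$.
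\end{enumerate}
Then there is a system~\eqref{eq:sys} with an admissible ellipsoid and a gain $K=DB^TM$, with $D\succ0$ diagonal and $R_w\preceq M\preceq\tau^2R_w$, for which $0<r(K)<\infty$ and
\[
\frac{\varepsilon(K)}{r(K)}\ge\frac{\max|\gamma|}{\tau r_0}.
\]
\end{lemma}

\begin{proof}
(\emph{A periodic trajectory}). Along $\gamma$ we have $g^T\Lambda g\le1$. By (ii) and compactness, $\min\{g^T\Lambda g-1,\ g^T\Lambda\gamma'\}$ is bounded above by a negative constant. Expanding the quadratic form shows that, for a small $\mu>0$, the vector $g(\gamma)+\mu\gamma'$ stays in a compact subset of $\inte Z$. Extend $\gamma$ periodically and put $y(t)=\gamma(\mu t)$. Fix $\rho\in(0,1)$ such that $\dot y+g(y)$ stays in a compact subset of $\inte\rho Z$.

(\emph{Passing to a polytope}). Approximate $\hat\U$ from outside, in the Hausdorff metric, by polytopes $\U'=\{z:|\alpha_i^Tz|\le c_i\text{ for all }i\}$. We may assume that the vectors $\alpha_i$ active at any point are linearly independent. Indeed, fix a nontrivial relation $\sum t_i\alpha_i=0$ for each dependent subfamily. Its simultaneous activity forces $\sum\pm t_ic_i=0$, and an arbitrarily small increase of the $c_i$ avoids these finitely many equations.

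Let $\tilde g$ be the map of Lemma~\ref{le:F} for $(\hat B,\U')$. As $\U'\to\hat\U$ the projections converge, so $\tilde g\to g$ uniformly on compact sets. The sets $\tilde g^{-1}(\rho Z)$ are uniformly bounded by Lemma~\ref{le:F}, and their limit points lie in $g^{-1}(\rho Z)$. We can therefore fix $\U'$ such that
\begin{equation}\label{eq:poly}
\tilde g^{-1}(\rho Z)\subset\{|y|<r_0\}
\end{equation}
and such that $\dot y+\tilde g(y)$ stays in a compact subset of $\inte\rho Z$ along the periodic trajectory.

(\emph{Passing to a box}). Rescale the pairs $(\alpha_i,c_i)$ so that $0\prec\Gamma=\sum\alpha_i\alpha_i^T\prec I$. Append the rows of $(I-\Gamma)^{1/2}$ as further constraints, with bounds so large that they are never active. We obtain an $m\times d$ matrix $A$ with $A^TA=I$ and a box $\U$ with $\U'=\{z:Az\in\U\}$. Let $N$ have orthonormal rows and satisfy $N^TN=I-AA^T$, so that $NA=0$. All rows of $A$ have length less than one, so no column of $N$ vanishes. For $L\ge1$ define
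\[
B_L=\begin{bmatrix}\hat BA^T\\LN\end{bmatrix},\qquad
G_L(y,\xi)=B_L\sat\{A\hat B^Ty+LN^T\xi\},
\]
\[
\W=\{(w,w'):w^T\Lambda w+|w'|^2\le\rho^2\}.
\]
The matrix $B_L$ has full row rank. With $K=B_L^T$ and $x=-(y,\xi)$, system~\eqref{eq:sys} reads $(\dot y,\dot\xi)=(w,w')-G_L(y,\xi)$. Here $R_w=\rho^{-2}\diag(\Lambda,I)$, and $K=DB_L^TM$ with $D=\rho^2I$ and $M=\rho^{-2}I$. Thus $R_w\preceq M\preceq\tau^2R_w$.

(\emph{Equilibria}). We have $\rho Z\times\{0\}=B_1A(\rho\hat\U)\subseteq B_1(\rho\U)\subset\inte B_1\U$. So $C_L=\rho Z\times\{|w'|\le1/L\}$ lies in $\inte B_1\U$ for large $L$. Put $\Delta_L=\diag(I_2,LI)$. Then
\[
B_L=\Delta_LB_1,\qquad \W\subseteq\Delta_LC_L,\qquad G_L(y,\xi)=\Delta_LG_1(y,L\xi).
\]
Hence $\W$ is admissible for large $L$, and every equilibrium satisfies $(y,L\xi)\in G_1^{-1}(C_L)$. By Lemma~\ref{le:F} these sets are compact for large $L$. They decrease to $G_1^{-1}(\rho Z\times\{0\})$.

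At a point $(y,\xi)$ of this last set, the control $u=\sat\{A\hat B^Ty+N^T\xi\}$ satisfies $Nu=0$. So $u=Az$ with $z\in\U'$. The projection inequality for $u$, tested at $Az'$, reads $(\hat B^Ty-z)^T(z'-z)\le0$ for all $z'\in\U'$. Thus $\tilde g(y)=\hat Bz\in\rho Z$, and $|y|<r_0$ by~\eqref{eq:poly}. By compactness there is $r_1<r_0$ such that, for large $L$, all equilibria have $|y|\le r_1$ and, uniformly, $\xi=O(1/L)$. Therefore $r(K)\le r_0/\rho$ for large $L$. Also $r(K)>0$, because $G_L$ is continuous and vanishes at $0$.

(\emph{Lifting the trajectory}). Let $z(y)$ be the projection of $\hat B^Ty$ onto $\U'$. The Karush--Kuhn--Tucker conditions give $\hat B^Ty-z=A^T\lambda$, with $\lambda$ in the normal cone of $\U$ at $Az$. Since the active rows are independent, $\lambda=\lambda(y)$ is unique. The graph of $y\mapsto(z,\lambda)$ is a finite union of closed polyhedra. So this map is affine on each of finitely many closed polyhedra covering the plane, and it is Lipschitz.

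Put $\xi=N\lambda(y)/L$. Then $A\hat B^Ty+LN^T\xi=Az+\lambda$, whose saturation is $Az$. Hence $G_L(y,\xi)=(\tilde g(y),0)$. It follows that $(y(t),N\lambda(y(t))/L)$ is a periodic trajectory with demand $(\dot y+\tilde g(y),\dot\xi)$. As $\dot\xi=O(1/L)$, this demand lies in $\W$ for large $L$. Therefore $\varepsilon(K)\ge\max|\gamma|/(\tau\rho)$.
\end{proof}

\begin{theorem}\label{th:sharp}
Consider all systems~\eqref{eq:sys}, of any dimension, with an admissible demand ellipsoid, and all diagonal $D\succ0$.
\begin{enumerate}
\item[(a)] The supremum of $\varepsilon(K)/r(K)$ over the gains $K=DB^TR_w$ equals $3/2$.
\item[(b)] For every $\kappa>1$, the supremum over the gains $K=DB^TM$ with $R_w\preceq M\preceq\kappa R_w$ is infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The upper bound is Theorem~\ref{th:main}. For $0<\beta<1/6$ take
\[
\hat B=\begin{bmatrix}\beta^{-1/2}&0&\beta^{1/2}\\0&1&0\end{bmatrix},\qquad
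\hat\U=\{z:|z_1|\le\beta^{1/2}(1-\beta),\ |\hat Bz|\le1\}.
\]
Then $Z$ is the unit disc and $\tau=1$. If the constraint $|\hat Bz|\le1$ is dropped, $g$ becomes
\[
h(y)=\bigl(\beta y_1+\sat_{[-1+\beta,\,1-\beta]}\{y_1/\beta\},\ y_2\bigr).
\]
By convexity, $g(y)=h(y)$ whenever $|h(y)|\le1$ or $|g(y)|<1$. Since $|h_1(y)|\ge\min\{|y_1|,1\}$, the inequality $|g(y)|<1$ implies $|y|<1$. So condition (i) of Lemma~\ref{le:lift} holds with $r_0=1$.

Let $q=(1-\beta,0)$ and $p=(0,\frac32-3\beta)$. On the segment from $0$ to $q$ we have $|h|<1$, so $g=h$. Also $h_1\ge1-\beta$ for $y_1\ge\beta$. Integrating along the segment, and noting that the maximum defining $F(p)$ is attained at $z=(0,1,0)$, we get
\[
F(q)\ge(1-\beta)(1-2\beta)>1-3\beta=F(p)>0 .
\]
The function $F$ vanishes at $0$ and tends to infinity along every ray. Its radial derivative is positive wherever $F>0$, by~\eqref{eq:F}. The implicit function theorem thus gives a $C^1$ arc from $q$ to $p$, parametrized by the polar angle, along which $F$ decreases linearly from $F(q)$ to $F(p)$.

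Let $\gamma$ consist of the segment from $0$ to $q$, this arc, and the segment from $p$ to $0$. On the first piece $g\in\inte Z$. On the other two $g^T\gamma'<0$, except at the origin, where $g=0$. So (ii) holds. Lemma~\ref{le:lift} gives a system with $M=R_w$ and ratio at least $\frac32-3\beta$. Let $\beta\to0$.

(b) Take $\tau=\sqrt\kappa$ and the corresponding ellipse $Z$. Put
\[
S=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad \hat B=S^{-1/2},\qquad \hat\U=S^{1/2}Z .
\]
Then $g(y)$ maximizes $y^Tv-\frac12v^TSv$ over $v\in Z$. If $g(y)\in\inte Z$, then $y=Sg(y)$, so (i) holds with $r_0=3\tau$.

Let $\nu(\theta)=(\cos\theta,\sin\theta)^T$, and let $v(\theta)$ be the point of $\partial Z$ with outer normal $\nu(\theta)$. Then $v'=\chi\nu'$, where $\chi=\tau^2(\tau^2\cos^2\theta+\sin^2\theta)^{-3/2}$ is the radius of curvature. Hence $\nu^TSv'=\chi\cos2\theta$. Since $\tau>1$, $\chi$ is a strictly decreasing function of $\cos2\theta$. The mean of $\chi\cos2\theta$ is therefore negative; call it $-2\sigma$.

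Let $\ell$ be a primitive of $-\chi\cos2\theta-\sigma$. It satisfies $\ell(\theta+2\pi)=\ell(\theta)+2\pi\sigma$, so we can choose it nonnegative on $[0,\infty)$. On the spiral $\gamma=Sv+\ell\nu$ we have
\[
g(\gamma)=v,\qquad \nu^T\gamma'=\chi\cos2\theta+\ell'=-\sigma<0 .
\]
After $j$ turns, close the curve by the segment from $\gamma(2\pi j)=\gamma(0)+2\pi j\sigma\nu(0)$ to $\gamma(0)$. On this segment $g=v(0)$ and the direction is $-\nu(0)$. Since $\Lambda v$ is a positive multiple of $\nu$, condition (ii) holds. Finally $\max|\gamma|\to\infty$ as $j\to\infty$, and Lemma~\ref{le:lift} proves the claim.
\end{proof}

\section{Conclusions and future work}\label{sec:c}
We have solved Problem~\ref{pb} exactly, for every gain, when the target must be reached under all admissible demand sets. For one admissible ellipsoid and a matched gain, the equilibria determine the worst asymptotic inventory, in the norm of that ellipsoid, up to the optimal factor $3/2$. Both results cover all initial states, and neither deteriorates as the demand approaches capacity.

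Several questions remain. The necessity in Theorem~\ref{th:exact} uses demand sets that are not ellipsoids, and we have no exact condition for one ellipsoid and an arbitrary gain. The examples in Theorem~\ref{th:sharp} have growing dimension, so the best constant for fixed $n$ may be smaller. We also make no claim that $\OO(K)$ or $r(K)$ can be computed efficiently: testing whether an ellipsoid lies in a set of the form $B\U$ is already co-NP-hard~\cite{KSA}.

\end{document}
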